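\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

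\title{Linear Contextual Bandits with Hidden Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits with knapsacks when consumption is never observed. The budgets are released at a uniform pace. After each round the learner receives one bit, which says whether some resource has run short of what has been released so far. It is not told which resource this is, or how much of any resource an arm has used. We show that this bit is enough. With $m$-dimensional contexts, $d$ resources and any budget $B$, a polynomial-time algorithm stays within the released budget at all times and has regret
$\tilde O\big(m^{5/2}\sqrt{\ln (2d)}\,(\sqrt{\OPT}+\OPT/\sqrt B)\big)$, regardless of the number of arms. Up to logarithms, the dependence on $\OPT$ and $B$ is optimal even for learners that see every consumption vector. Hiding the consumption does have a cost: on some instances it raises the budget needed for learning from $O(m+\ln d)$ to $\Omega(m\ln d)$. The algorithm estimates no consumption parameters and maintains no dual prices. It learns from the logarithm of the time for which a policy can be played before it is interrupted.
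\end{abstract}

\section{Introduction}

In the linear contextual bandits with knapsacks problem (linCBwK) of Agrawal and Devanur \cite{AD16}, each arm comes with a feature vector. Pulling it yields a reward and uses up some of each of $d$ resources, and the expected outcomes are linear in the features. Their algorithm looks at consumption in three places. It regresses every resource on the features, it updates a price for every resource, and it tests whether some resource has run out. The first two steps read $d$ numbers per round, and the third reads one bit. This paper asks whether the test alone is enough.

If the test is run only against the final budget, its answer comes too late to be of use. We therefore run it against the part of the budget that belongs to the rounds played so far. This is the view of a client of a paced system. An advertiser may be told that a campaign is throttled without being told which of its caps is responsible. A user of a shared service may be told to slow down without being told whether processors, memory or bandwidth are short.

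Such a signal is hard to interpret. An arm that uses only the second resource looks free while the first is the bottleneck, and expensive otherwise. Which case holds depends on slack accumulated over the whole history, which the learner can neither see nor reset. The same experiment may thus give entirely different answers at different times. What helps is the linear structure of \cite{AD16}: up to noise, all $d$ hidden loads are linear functions of one visible $m$-dimensional vector, the sum of the contexts played.

We write vectors in bold, $\|\cdot\|$ for the Euclidean norm, and $\|\bx\|_Q^2=\bx^\top Q\bx$.

\begin{definition}[linCBwK with hidden knapsacks]\label{def:model}
The algorithm is given $m,d,K,T$ and a budget $B\in[1,T]$. Let $\rho=B/T$. In round $t$, a tuple $\{\bx_t(a),r_t(a),\bv_t(a)\}_{a\in[K]}$ is drawn from an unknown distribution, independently of the past. The contexts $\bx_t(a)\in[0,1]^m$ form the columns of a matrix $X_t$. The rewards $r_t(a)\in[0,1]$ and consumptions $\bv_t(a)\in[0,1]^d$ satisfy
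\[
\E[r_t(a)\mid X_t]=\bmu_*^\top\bx_t(a),\qquad \E[\bv_t(a)\mid X_t]=W_*^\top\bx_t(a)
\]
for unknown $\bmu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$. The algorithm sees $X_t$ and chooses $a_t$, which is an arm or the no-op. The no-op has zero context, reward and consumption. The \emph{slack} of resource $j$ after round $t$ is
\[
\textstyle s_{t,j}=\rho t-\sum_{i\le t}\bv_i(a_i)_j .
\]
The algorithm then observes $r_t(a_t)$ and a \emph{signal}, which is red if $\min_j s_{t,j}<1$ and green otherwise. It observes nothing else.
\end{definition}

We keep the benchmark of \cite{AD16}.

\begin{definition}[Optimal static policy and regret]
A policy $\pi$ maps a context matrix $X$ to a distribution over the arms and the no-op. Write $X\pi(X)$ for the expected context under this distribution, and let $\by(\pi)=\E[X\pi(X)]$ be the \emph{mean context} of $\pi$. Let $\pi^*$ maximize $\bmu_*^\top\by(\pi)$ subject to $W_*^\top\by(\pi)\le\rho\ones$, and let $\nu^*$ be the maximum. Then
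\[
\textstyle \OPT=T\nu^*,\qquad \regret(T)=\OPT-\sum_{t=1}^T r_t(a_t).
\]
\end{definition}

By \cite[Lemma 1]{AD16}, $\OPT$ is at least the expected reward of any adaptive policy that respects the final budget. Such a policy may know the instance, observe all consumption and spend at any pace.

\subsection{Main results}

\begin{theorem}\label{th:main}
For every $\delta\in(0,1)$ there is an algorithm for linCBwK with hidden knapsacks that always satisfies $\sum_{i\le t}\bv_i(a_i)\le\frac tTB\ones$ for all $t\le T$, and with probability at least $1-\delta$ has
\[
\regret(T)=O\left(m^{5/2}\sqrt{\ln(2d)}\;\ln^6(2mT/\delta)\left(\sqrt{\OPT}+\frac{\OPT}{\sqrt B}\right)\right).
\]
\end{theorem}

There is no assumption on gaps or on the diversity of contexts, and the noise may be correlated arbitrarily across resources. The algorithm uses $\mathrm{poly}(m,K,T)$ arithmetic operations, eigendecompositions and convex quadratic programs of polynomial size. It never pulls an arm directly after a red signal, so the theorem also covers systems that refuse such pulls.

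Theorem \ref{th:main} gives a $1-o(1)$ fraction of $\OPT$ once $B$ and $\OPT$ exceed $m^5\ln(2d)$ by a polylogarithmic factor. Our second result shows that a product of the dimension and $\ln d$ is unavoidable here, on instances where observed consumption would reduce it to a sum. It holds even if the algorithm sees the \emph{maximum load} $\|\sum_{i\le t}\bv_i(a_i)\|_\infty$, which determines the signal.

\begin{theorem}\label{th:lower}
For all integers $m\ge2$, $d\ge9$ and $B\ge1$ there are $m$ instances with $\OPT=T=4B$ such that the following hold.
\begin{enumerate}
\item Let $B\le m\ln(d)/15$. Any algorithm that never exceeds the budget, and sees only contexts, rewards and the maximum load, has expected reward at most $\OPT/2$ on one of them.
\item Let $B\ge C(m+\ln d)$, where $C$ is an absolute constant. Some algorithm that never exceeds the budget, and sees the consumption vectors, has expected reward at least $0.9\,\OPT$ on all of them.
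\end{enumerate}
\end{theorem}

\paragraph{Relation to linCBwK with observed consumption.}
The bound of \cite{AD16} is $\tilde O((\OPT/B+1)m\sqrt T)$ for $B>mT^{3/4}$. Later work replaced linear regression by general regression oracles \cite{Han23,Slivkins23} and brought the budget requirement down to about $\sqrt T$ \cite{Chzhen23,GuoLiu25}; see \cite{BenYahmed26} for a recent bound of the same form and further references. All these algorithms observe the consumption of every resource and fit a model to it. We know of no earlier guarantee under the feedback of Definition \ref{def:model}, even without contexts. Since $\sqrt{\OPT}+\OPT/\sqrt B\le(\OPT/B+1)\sqrt T$, Theorem \ref{th:main} loses only logarithms against these bounds in every parameter but $m$. Unlike them, it remains informative when $B$ is far below $\sqrt T$.

\paragraph{Near-optimality of the regret bound.}
Bandits with knapsacks on $m$ arms is a special case of linCBwK. Its worst-case regret is $\Omega(\min\{\OPT,\sqrt m(\sqrt{\OPT}+\OPT/\sqrt B)\})$ even with observed consumption \cite[Theorem 6.1]{BKS18}. So the dependence on $\OPT$ and $B$ is optimal up to logarithms. We do not show that the exponent $5/2$ is optimal. The lower bound for linear bandits \cite{DHK08} forces an exponent of at least $1$, and we leave this gap open.

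\paragraph{Relation to zeroth-order optimization.}
We reduce the problem to finding a common near-root of a sequence of convex functions. The functions are chosen adaptively, each is evaluated once, and the evaluations are biased. Algorithms for adversarial bandit convex optimization \cite{BLE17,Fokkema24,Bakhtiari26} handle changing functions, but guarantee an error that is only polynomially small in the number of evaluations. We need an error that is inverse polynomial in $T$ after $\mathrm{poly}(m,\ln T)$ evaluations.

The idea of smoothing the \emph{logarithm} of the function with a Gaussian is due to Lee and Valiant \cite{LV16}. Their cutting plane method handles a fixed star-convex function, or random ones drawn from a fixed distribution. Our update of a Gaussian, and its log-determinant analysis, follow the pattern of the second-order bandit methods of \cite{LG23,Fokkema24} and resemble natural evolution strategies \cite{Wierstra14}. The new step is a weighted integration by parts. It makes a potential decrease at each evaluation, although the logarithm is not convex and the function may then change completely.

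\paragraph{Other related work.}
Binary feedback is classical in congestion control \cite{ChiuJain89,Karp00}, where each sender adjusts a scalar rate. Optimization with a membership oracle \cite{LSV18} and linear programming with unknown constraints \cite{BCZ15} also use coarse feedback about feasibility, but there the answer depends only on the current query. In budget allocation with censored feedback \cite{Bachoc25}, the learner chooses, and hence knows, what it spends. Representing policies by their mean contexts is also the basis of the reduction in \cite{HYF23}.

The main text describes the algorithm and outlines the analysis. Complete proofs are in the appendix.

\section{Preliminaries}

We use the following parameters, whose constants are not optimized:
\begin{gather*}
G=\sqrt m\,T,\qquad L=\lceil\ln(1000mG)\rceil,\qquad \beta=\frac1{4000mL^{3/2}},\qquad N=48000m^3L^5,\\
J=\lceil8\ln(2T/\delta)\rceil,\qquad M=8NJ,\qquad \Lambda=L+\ln\frac{8dL}{\beta\delta},\qquad \Gamma=(64/\beta)^2\Lambda .
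\end{gather*}
Thus $M=\tilde O(m^3)$ and $\Gamma=\tilde O(m^2\ln(2d))$. Let $\bw_1,\dots,\bw_d$ be the columns of $W_*$, and let $\bw_0=\bmu_*$. Then $\|\bw_j\|\le\sqrt m$, and $\bw_j^\top\bx_t(a)\in[0,1]$ almost surely. In the analysis the i.i.d.\ sequence is continued past round $T$, and ``history'' includes the hidden consumption.

\subsection{Mean contexts}\label{sec:means}

For an integer $n\le T$, the \emph{$n$-sample} consists of the first $6mn$ context matrices. It defines
\[
\hat\by_n(\pi)=\frac1{6mn}\sum_{i=1}^{6mn}X_i\pi(X_i),\qquad
Y_n=\frac1{6mn}\sum_{i=1}^{6mn}\mathrm{conv}\{\mathbf 0,\bx_i(1),\dots,\bx_i(K)\}.
\]
The polytope $Y_n\subseteq[0,1]^m$ contains $\hat\by_n(\pi)$ for every $\pi$. The linear policy $\pi_{\bth}$ picks an arm or the no-op maximizing $\bth^\top\bx(a)$, with a fixed rule for ties. Let $\Pi$ be the set of $\pi_{\bth}$ with $\bth\in\mathbb Z^m$ and $\|\bth\|_\infty\le2m^2T^2$. A mixture of policies is played by drawing a fresh component in every round.

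\begin{lemma}\label{lem:mixture}
Given $\bp\in Y_n$, one can compute in time $\mathrm{poly}(m,K,T)$ a mixture $\pi$ of policies in $\Pi$ with $\|\hat\by_n(\pi)-\bp\|\le1/(\sqrt m\,T)$.
\end{lemma}

Call the $n$-sample \emph{accurate} if, for all $0\le j\le d$ and all mixtures $\pi$ of policies in $\Pi\cup\{\pi^*\}$,
\begin{equation}\label{eq:accurate}
\big|\bw_j^\top(\hat\by_n(\pi)-\by(\pi))\big|\le\sqrt{\bw_j^\top\by(\pi)\,\Lambda/n}+\Lambda/n .
\end{equation}

\begin{lemma}\label{lem:accurate}
With probability at least $1-\delta/2$, the $n$-sample is accurate for every $n\le T$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:means}.

\subsection{Gaussian integration by parts}

\begin{lemma}[Stein's identity]\label{lem:stein}
Let $\bg\sim\mathcal N(\mathbf 0,I)$, let $\varphi:\R^m\to\R$ be Lipschitz, and let $\bq:\R^m\to\R^m$ be a polynomial map. Then
$\E[\nabla\varphi(\bg)^\top\bq(\bg)]=\E[\varphi(\bg)\,(\bg^\top\bq(\bg)-\mathrm{div}\,\bq(\bg))]$.
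\end{lemma}

\section{Algorithm}

\subsection{Searching for a common root}\label{sec:search}

We start with a game that involves no resources. A point $\bx^*\in[0,1]^m$ is hidden from the learner. Step $k$ goes as follows.
\begin{enumerate}
\item As a function of the history $\mathcal F_k$, an adversary fixes a convex $G$-Lipschitz function $f_k:\R^m\to\R$ with $f_k(\bx^*)\le1/2$. Let $\phi_k=\min\{L,\ln\max\{1,f_k\}\}$.
\item The learner, who does not see $f_k$, draws a point $\bz_k\in\R^m$.
\item The learner receives a number $\ell_k\in[0,L]$ satisfying
\begin{equation}\label{eq:bias}
\E\big[\,|\ell_k-\phi_k(\bz_k)|\ \big|\ \mathcal F_k,\bz_k\big]\le\beta .
\end{equation}
\end{enumerate}
The step is \emph{good} if $\ell_k\le\ln2$. Algorithm \ref{alg:search} plays this game with a Gaussian of mean $\bc$ and covariance $Q^{-1}$. After a large value $\ell_k$, it moves the mean away from $\bz_k$ and narrows the Gaussian in that direction.

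\begin{algorithm}[ht]
\caption{Gaussian search}\label{alg:search}
\begin{algorithmic}
\STATE Set $\kappa=1/(200mL^2)$, $\eta=1/(4000m^2L^4)$, $\bc=\mathbf 0$, $Q=I$.
\FOR{$k=1,2,\dots$}
\STATE Draw $\bg\sim\mathcal N(\mathbf 0,I)$, play $\bz_k=\bc+Q^{-1/2}\bg$, and receive $\ell=\ell_k$.
\STATE Set $H=\eta\ell(\bg\bg^\top-I)$ and $\tilde\bg=\big(1-\kappa(\|\bg\|^2-m-1)\big)\bg$.
\STATE Set $\tilde Q=Q^{1/2}(I+H)Q^{1/2}$ and $\tilde\bc=\bc-\frac{\eta\ell}{2\kappa}Q^{-1/2}(I+H)^{-1}\tilde\bg$.
\STATE Replace $\bc$ by the point of $[0,1]^m$ closest to $\tilde\bc$ in the $\tilde Q$-norm.
\STATE Replace $Q$ by $\tilde Q$ with all eigenvalues below $1$ raised to $1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Against any adversary, with probability at least $1/2$, at least $N$ of the first $8N$ steps of Algorithm \ref{alg:search} are good.
\end{lemma}

The proof is in Appendix \ref{app:search}. The logarithm is used because, wherever $1<f_k<e^L$, convexity gives
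\[
\nabla\phi_k(\bz)^\top(\bz-\bx^*)\ge\tfrac12 ,
\]
whatever the scale of $f_k$. Since this holds pointwise, it can be multiplied by any nonnegative weight before integrating. We use the weight $1+\kappa\bu^\top\bg$, where $\bu=Q^{1/2}(\bx^*-\bc)$. It is positive except with tiny probability. Lemma \ref{lem:stein} turns the weighted inequality into one that involves only values of $\phi_k$ and is quadratic in $\bx^*$. The update is chosen so that this quadratic is the first-order decrease of a potential, apart from a negligible regularization term.

Restarting boosts the success probability (apply Lemma \ref{lem:hoeffding} in the appendix).

\begin{corollary}\label{cor:search}
Run Algorithm \ref{alg:search} for $M=8NJ$ steps, restarting it after every $8N$ steps. With probability at least $1-\delta/(2T)$, at least $M/32$ steps are good.
\end{corollary}

\subsection{The core algorithm}\label{sec:core}

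The core algorithm is handed a target reward rate $\nu$ and tries to sustain it. Section \ref{sec:target} explains how the targets are chosen.

\begin{assumption}\label{as:core}
The inputs $\nu,\eps\in(0,1]$ and the integer $n\le T$ satisfy $\eps^2n\min\{\rho,\nu\}\ge\Gamma$. At least $6mn$ rounds have passed, and all slacks are nonnegative.
\end{assumption}

The algorithm makes $M$ \emph{runs}. A run begins with a short wait, which gives every resource a margin. It then plays a policy whose mean context is close to a proposed point $\bz$, for at most $n$ rounds. It is interrupted if the signal turns red or the reward falls behind the target. A proposal far from $Y_n$ cannot be implemented faithfully, so it is given a shorter time limit. The length of the run is all that is reported to the search.

\begin{algorithm}[ht]
\caption{Algorithm for hidden knapsacks, with a given target}\label{alg:core}
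\begin{algorithmic}
\STATE {\bf Inputs:} $\nu,n,\eps$.
\FOR{$k=1,\dots,M$}
\STATE Get a proposal $\bz$ from Algorithm \ref{alg:search}, restarted as in Corollary \ref{cor:search}.
\STATE Let $\bp$ be the point of $Y_n$ closest to $\bz$, and let $\pi$ be the mixture given by Lemma \ref{lem:mixture}.
\STATE Set $\bar\tau=n/\max\{1,\,n\sqrt m\,\|\bz-\bp\|\}$.
\STATE Play the no-op for $\lceil\eps n+1/\rho\rceil$ rounds.
\STATE Play $\pi$ for rounds $t=1,2,\dots$, and stop after the first round $t$ in which the signal is red, or the total reward of this run is below $\nu(t-\eps n)$, or $t\ge\bar\tau$.
\STATE Set $\tau=\min\{t,\bar\tau\}$ and report $\ell_k=\min\{L,\ln(n/\tau)\}$.
\ENDFOR
\STATE {\bf Accept} if at least $M/32$ runs had $\tau\ge n/2$. Otherwise {\bf reject}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:core}
Under Assumption \ref{as:core}, Algorithm \ref{alg:core} has the following properties.
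\begin{enumerate}
\item All slacks stay nonnegative. The algorithm lasts at most $3Mn$ rounds, and at least $Mn/64$ rounds if it accepts. For every $t$ up to its end, its first $t$ rounds earn at least $\nu(t-3\eps Mn)$.
\item Suppose $\nu\le\nu^*$. Given any history before its start in which the $n$-sample is accurate, it accepts with probability at least $1-\delta/(2T)$.
\end{enumerate}
\end{theorem}

\noindent{\em (Proof sketch.)} The first part follows from the stopping rules. The second takes three steps, which are carried out in Appendix \ref{app:core}.

\paragraph{Step 1:} Let $h_j+1$ be the slack of resource $j$ after the wait. Without noise, a policy with mean context $\bz$ would exhaust this margin after $h_j/(\bw_j^\top\bz-\rho)$ rounds, if the denominator is positive. The reciprocal of this time is affine in $\bz$. Hence the noiseless run length is $n/\max\{1,f(\bz)\}$ for a convex function $f$. The hidden slacks change $f$ from run to run.

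\paragraph{Step 2:} The optimal policy drains no resource and keeps up with the target. So $f(\hat\by_n(\pi^*))\le1/2$ whatever the slacks are.

\paragraph{Step 3:} The margins are large compared with the noise, so the actual run length is close to the noiseless one and \eqref{eq:bias} holds. The runs are therefore steps of the game of Section \ref{sec:search}, and Corollary \ref{cor:search} applies.

\subsection{Algorithm with target computation}\label{sec:target}

It remains to locate $\nu^*$. A rejection shows that $\nu>\nu^*$. An acceptance does not show that $\nu$ is sustainable, because it may have been financed by slack left over from earlier. This rules out a plain binary search.

We keep only an upper bound $\bar\nu$ on $\nu^*$ and aim slightly below it. A rejection lowers $\bar\nu$, and an acceptance doubles $n$. There may be many rejections in a row, but only if $\bar\nu$ was far above $\nu^*$. In that case the preceding accepted call earned well above the benchmark, and its surplus pays for them. Negative regret pays for restarts in a similar way in \cite{BLE17}.

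\begin{algorithm}[ht]
\caption{Algorithm for hidden knapsacks, with target computation}\label{alg:full}
\begin{algorithmic}
\STATE Set $\bar\nu=1$ and $n=1$. Halt at the end of round $T$, wherever this falls.
\LOOP
\STATE Set $\eps=\sqrt{2\Gamma/(n\min\{\rho,\bar\nu\})}$ and $\xi=1000\eps$.
\IF{$\xi>1/2$}
\STATE Play the no-op for $Mn$ rounds, then double $n$.
\ELSE
\STATE Call Algorithm \ref{alg:core} with inputs $\nu=(1-\xi)\bar\nu$, $n$ and $\eps$.
\STATE If it accepts, double $n$. If it rejects, set $\bar\nu=\nu$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:full}
Algorithm \ref{alg:full} keeps all slacks nonnegative, and with probability at least $1-\delta$,
\[
\regret(T)=O\left(L\sqrt{M\Gamma}\left(\sqrt{\OPT}+\OPT/\sqrt B\right)\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:target}. Since $L\sqrt{M\Gamma}=O(m^{5/2}L^5\sqrt{J\Lambda})$, Theorem \ref{th:main} follows.

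\newpage
\appendix
\begin{center}{\bf Appendix}\end{center}

\section{Concentration inequalities}

\begin{lemma}[Bernstein]\label{lem:bernstein}
Let $Z$ be a sum of independent $[0,1]$-valued random variables, and let $A=\E Z$. For $\lambda>0$,
$\Pr\big(|Z-A|>\sqrt{2A\lambda}+\lambda\big)\le2e^{-\lambda}$.
\end{lemma}

\begin{lemma}[Azuma--Hoeffding]\label{lem:hoeffding}
Suppose each of $J$ successive trials succeeds with probability at least $1/2$ given the past. Then fewer than $J/4$ succeed with probability at most $e^{-J/8}$.
\end{lemma}

\section{The cost of hiding consumption}

\begin{proof}[Proof of Theorem \ref{th:lower}]
There are $m$ arms, whose contexts are always the standard basis vectors. Every arm has reward $1$. In a reference instance $\mathcal I_0$, every arm consumes one unit of every resource. For $i\in[m]$, instance $\mathcal I_i$ differs only in that arm $i$ consumes an independent Bernoulli$(1/4)$ amount of each resource. Since $\rho=1/4$, instance $\mathcal I_i$ has $\OPT=T$.

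For the first part, let $k=\lfloor\ln d/\ln16\rfloor$, so that $4^{-k}\ge d^{-1/2}$. On $\mathcal I_0$ the algorithm makes at most $B$ pulls. So some arm $i$ is pulled at most $B/m$ times in expectation. It is pulled more than $k$ times with probability at most
\[
\frac{B}{m(k+1)}\le\frac{B\ln16}{m\ln d}<0.19 .
\]
Couple the executions on $\mathcal I_0$ and $\mathcal I_i$ by using the same internal randomness, and draw in advance the consumption of the successive pulls of arm $i$ in $\mathcal I_i$. Except with probability $(1-4^{-k})^d\le e^{-\sqrt d}<0.05$, some resource is consumed in each of the first $k$ of these pulls. In that case, as long as arm $i$ has been pulled at most $k$ times, the maximum load equals the total number of pulls, as it does in $\mathcal I_0$. The two executions therefore coincide with probability at least $0.76$. The expected reward on $\mathcal I_i$ is at most $B+0.24T<T/2$.

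For the second part, pull each arm once. With probability $1-4^{-d}$, exactly one arm has a consumption vector other than $\ones$, and it is arm $i$. Keep pulling that arm as long as every resource has a unit left. For large $C$ we have $m\le0.01B$ and $B\ge100$. By Lemma \ref{lem:bernstein} and a union bound, the next $\lfloor3.8B\rfloor$ pulls use at most $0.98B$ of each resource, except with probability $2de^{-\Omega(B)}\le0.01$. All these pulls are then made, and the total reward is at least $0.95T$. Hence the expected reward is at least $0.9T$.
\end{proof}

\section{Mean contexts}\label{app:means}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
We use Blackwell's iteration \cite{Blackwell56} with rounded directions. Let $R=2m^2T^2$ and $\be_0=\mathbf 0$. For $0\le k<R$, let $\bth_k$ be an integer vector nearest to $\be_k$, and set
\[
\bq_k=\bp-\hat\by_n(\pi_{\bth_k}),\qquad \be_{k+1}=\be_k+\bq_k .
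\]
Since $\|\bq_k\|_\infty\le1$, we have $\|\bth_k\|_\infty\le k$, so $\pi_{\bth_k}\in\Pi$. The point $\hat\by_n(\pi_{\bth_k})$ maximizes $\bth_k^\top\by$ over $Y_n$, so $\bth_k^\top\bq_k\le0$. Therefore $\be_k^\top\bq_k\le m/2$ and $\|\be_{k+1}\|^2\le\|\be_k\|^2+2m$. The uniform mixture of the $\pi_{\bth_k}$ has error $\|\be_R\|/R\le\sqrt{2m/R}=1/(\sqrt m\,T)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:accurate}]
Fix $n$, $j$ and $\pi\in\Pi\cup\{\pi^*\}$. The variables $\bw_j^\top X_i\pi(X_i)$ are i.i.d.\ in $[0,1]$. By Lemma \ref{lem:bernstein} with $\lambda=3m\Lambda$, inequality \eqref{eq:accurate} fails with probability at most $2e^{-3m\Lambda}$. We have $|\Pi|+1\le(6m^2T^2)^m\le e^{2m\Lambda}$. A union bound gives total failure probability at most $4dTe^{-\Lambda}\le\delta/2$. Concavity of the square root extends \eqref{eq:accurate} to mixtures.
\end{proof}

\section{Appendix for Section \ref{sec:search}}\label{app:search}

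Since $H\succeq-\eta LI\succeq-I/2$, the update is well defined. At the start of each step, $\bc\in[0,1]^m$ and $Q\succeq I$. Define the potential
\[
\Phi(\bc,Q)=\kappa\|\bx^*-\bc\|_Q^2+\ln\det\big(I+e^{2L}Q^{-1}\big)\ \ge 0,
\]
and let $\Phi_k$ be its value after $k$ steps. Then $\Phi_0\le\kappa m+m\ln(1+e^{2L})\le3mL$.

\begin{lemma}\label{lem:drift}
Let $p_k$ be the probability, given $\mathcal F_k$, that step $k$ is good. If $\Phi_{k-1}\le12mL$, then
\[
\E[\Phi_k-\Phi_{k-1}\mid\mathcal F_k]\le-\frac\eta8+\frac\eta4\,p_k .
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F_k$ and drop the index $k$ from $f,\phi,\bz,\ell,p$. Let $\bu=Q^{1/2}(\bx^*-\bc)$. The hypothesis gives
\begin{equation}\label{eq:u}
\kappa\|\bu\|^2\le12mL,\qquad \|\bu\|\le49mL^{3/2},\qquad \kappa^2\|\bu\|^2\le\frac1{16L}.
\end{equation}
We use $mGe^{-L}\le0.001$ several times.

\medskip\noindent{\bf Step 1: the change in potential.}
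The last two lines of the update do not increase $\Phi$. For the projection, this holds because $\bx^*$ lies in the cube. After the projection, consider an eigenvalue $\lambda$ of $\tilde Q$, and let $\zeta$ be the component of $\bx^*-\bc$ along its eigenvector. Then $\zeta^2\le m$, and this eigenvalue contributes $\kappa\zeta^2\lambda+\ln(1+e^{2L}/\lambda)$ to $\Phi$. On $(0,1]$ the derivative in $\lambda$ is at most $\kappa m-1/2<0$, so raising $\lambda$ to $1$ does not increase the contribution. Hence $\Phi_k\le\Phi(\tilde\bc,\tilde Q)$.

From now on $\bc$ and $Q$ denote the values at the start of the step. Expanding the square gives
\[
\kappa\|\bx^*-\tilde\bc\|_{\tilde Q}^2-\kappa\|\bu\|^2
=\kappa\bu^\top H\bu+\eta\ell\,\bu^\top\tilde\bg+\frac{\eta^2\ell^2}{4\kappa}\tilde\bg^\top(I+H)^{-1}\tilde\bg .
\]
The second term of $\Phi$ equals $\ln\det(Q+e^{2L}I)-\ln\det Q$. Let $P=Q(Q+e^{2L}I)^{-1}$, so that $0\preceq P\preceq I$. By concavity of $\ln\det$, and since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, this term increases by at most $\tr(PH)-\tr H+\|H\|_F^2$. Altogether,
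\begin{equation}\label{eq:change}
\Phi_k-\Phi_{k-1}\le-\eta\ell\,(S-S_P)+\frac{\eta^2L^2}{2\kappa}\|\tilde\bg\|^2+\|H\|_F^2,
\end{equation}
where
\[
S=\|\bg\|^2-m-\bu^\top\tilde\bg-\kappa\big((\bu^\top\bg)^2-\|\bu\|^2\big),\qquad S_P=\bg^\top P\bg-\tr P .
\]

\medskip\noindent{\bf Step 2: the main term.}
Let $\varphi(\bg)=\phi(\bc+Q^{-1/2}\bg)$ and $\psi=1+\kappa\bu^\top\bg$. For $\bq(\bg)=\psi\cdot(\bg-\bu)$,
\[
\bg^\top\bq-\mathrm{div}\,\bq=(1+\kappa\bu^\top\bg)(\|\bg\|^2-\bu^\top\bg-m)-\kappa\bu^\top(\bg-\bu)=S .
\]
So Lemma \ref{lem:stein} gives
\[
\E[\varphi S]=\E[\psi D],\qquad\text{where}\quad D=\nabla\varphi(\bg)^\top(\bg-\bu)=\nabla\phi(\bz)^\top(\bz-\bx^*).
\]
The function $\phi$ is $G$-Lipschitz, hence differentiable almost everywhere. At such a point with $1<f(\bz)<e^L$, convexity gives $D\ge(f(\bz)-f(\bx^*))/f(\bz)\ge1/2$. At the other such points $\phi$ attains its minimum or maximum, so $D=0$. Also $D\le G\|\bz-\bx^*\|\le G(\sqrt m+\|\bg\|)$, and therefore $\E[D^2]\le4mG^2$.

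Since $f(\bz)\le\frac12+G\|\bz-\bx^*\|$, Markov's inequality gives $\Pr(f(\bz)\ge e^L)\le0.003$. If $f(\bz)\le1$ then $\phi(\bz)=0$, so \eqref{eq:bias} and Markov's inequality give $\Pr(f(\bz)\le1)\le p+\beta/\ln2\le p+0.001$. Hence
\[
\E D\ge\tfrac12(1-p-0.004).
\]
The variable $\psi-1$ is a centered Gaussian whose variance $s^2$ is at most $1/(16L)$, by \eqref{eq:u}. So $\E[(\frac12-\psi)_+^2]\le s^2e^{-1/(8s^2)}\le e^{-2L}$. As $D\ge0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mainterm}
\E[\varphi S]\ge\tfrac12\E D-\E[(\tfrac12-\psi)_+D]\ge\tfrac12\E D-2\sqrt m\,Ge^{-L}\ge\tfrac14(1-p)-0.003 .
\end{equation}

\medskip\noindent{\bf Step 3: the error terms.}
The eigenvalues of $Q^{-1/2}P$ have the form $\sqrt\lambda/(\lambda+e^{2L})\le e^{-L}/2$. Lemma \ref{lem:stein} with $\bq=P\bg$ gives
\begin{equation}\label{eq:reg}
\E[\varphi S_P]=\E[\nabla\phi(\bz)^\top Q^{-1/2}P\bg]\le\sqrt m\,Ge^{-L}/2\le0.001 .
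\end{equation}

Next we pay for replacing $\varphi$ by $\ell$. We have
\begin{gather*}
\E\big|\bg^\top(I-P)\bg-\tr(I-P)\big|\le\sqrt{2m},\qquad
\E|\bu^\top\tilde\bg|\le\|\bu\|(1+\kappa\sqrt{2m+1})\le2\|\bu\|,\\
\kappa\,\E\big|(\bu^\top\bg)^2-\|\bu\|^2\big|\le2\kappa\|\bu\|^2 .
\end{gather*}
With \eqref{eq:u}, these give $\E|S-S_P|\le124mL^{3/2}$. Since $S-S_P$ is determined by $\bz$, condition \eqref{eq:bias} implies
\begin{equation}\label{eq:biasterm}
\big|\E[(\ell-\varphi)(S-S_P)]\big|\le124mL^{3/2}\beta=0.031 .
\end{equation}

It remains to bound the second-order terms. For any function $F$ of polynomial growth, $\E[\chi^2_mF(\chi^2_m)]=m\,\E F(\chi^2_{m+2})$. So
\[
\E\|\tilde\bg\|^2=m\big((1-\kappa)^2+2\kappa^2(m+2)\big)\le m .
\]
Moreover $\E\|H\|_F^2\le\eta^2L^2(m^2+m)$. The last two terms of \eqref{eq:change} thus have expectation at most $102\eta^2m^2L^4\le0.026\eta$.

Substituting this bound and \eqref{eq:mainterm}--\eqref{eq:biasterm} into \eqref{eq:change}, we get
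\[
\E[\Phi_k-\Phi_{k-1}]\le-\eta\big(\tfrac14(1-p)-0.061\big)\le-\frac\eta8+\frac\eta4p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Note that $\eta N=12mL$. Let $N_k$ be the number of good steps among the first $k$, and let
\[
Z_k=\Phi_k+\frac\eta8k+\frac\eta4(N-N_k).
\]
Stop at the first $k$ with $N_k=N$ or $Z_k\ge12mL$. This happens by step $8N$. Before the stop, $\Phi_k\le Z_k<12mL$. By Lemma \ref{lem:drift}, the stopped process is a nonnegative supermartingale, and $Z_0\le6mL$. So its final value is below $12mL$ with probability at least $1/2$. In that case it stopped because $N_k=N$.
\end{proof}

\section{Appendix for Section \ref{sec:core}}\label{app:core}

\begin{proof}[Proof of Theorem \ref{th:core}, part 1]
After a wait, every slack is at least $\eps n\rho+1$. Every later pull in the run follows a green signal. So arms are pulled only when all slacks are at least $1$, and the slacks stay nonnegative.

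Assumption \ref{as:core} gives $\eps n\ge\Gamma/\rho\ge1/\rho+2$. A wait therefore lasts at most $2\eps n-1$ rounds, and a run lasts at most $3n$ rounds. A run with $\tau\ge n/2$ lasts at least $n/2$ rounds. This gives both bounds on the duration.

Suppose a run has played $\pi$ for $t$ rounds. It was not stopped after round $t-1$, so it has earned at least $\nu(t-1-\eps n)$. Counting the wait, any initial segment of a run with $t'$ rounds earns at least $\nu(t'-3\eps n)$. Summing over at most $M$ runs gives the reward bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:core}, part 2]
Let $\bx^*=\hat\by_n(\pi^*)\in Y_n$. This point is fixed before the algorithm starts. We show that each run is a step of the game of Section \ref{sec:search} with this hidden point. A step is good exactly when $\tau\ge n/2$, so the claim then follows from Corollary \ref{cor:search}.

\medskip\noindent{\bf Step 1: the convex function.}
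Fix a run. For $j\ge1$, let $\rho_j=\rho$ and $\sigma_j=1$, and let $h_j+1$ be the slack of resource $j$ after the wait. For the reward, let $\rho_0=\nu$, $\sigma_0=-1$ and $h_0=\eps n\nu$. The wait has a fixed length, so all $h_j$ are determined by the history before $\bz$ is drawn.

Let $\omega=\beta/64$, so that $\Lambda=\omega^2\Gamma$. From $h_j\ge\eps n\rho_j$ and Assumption \ref{as:core}, for all $0\le j\le d$,
\begin{equation}\label{eq:margins}
h_j\ge\Gamma,\qquad \Lambda\le\omega^2h_j,\qquad n\rho_j\Lambda\le\omega^2h_j^2 .
\end{equation}
Define $\alpha_j(\bz)=\sigma_j(\bw_j^\top\bz-\rho_j)$ and
\[
f(\bz)=n\max\left\{\sqrt m\,\dist(\bz,Y_n),\ \max_{0\le j\le d}\frac{\alpha_j(\bz)}{h_j}\right\}.
\]
This function is convex, and its Lipschitz constant is at most $n\sqrt m\le G$.

\medskip\noindent{\bf Step 2: the common root.}
For $j\ge1$ we have $\bw_j^\top\by(\pi^*)\le\rho$. So \eqref{eq:accurate} gives $n\alpha_j(\bx^*)\le\sqrt{n\rho\Lambda}+\Lambda$. For $j=0$, using $\nu\le\nu^*$,
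\[
n\alpha_0(\bx^*)\le-n(\nu^*-\nu)+\sqrt{n\nu^*\Lambda}+\Lambda\le\sqrt{n\nu\Lambda}+2\Lambda,
\]
because $\sqrt{n\nu^*\Lambda}\le\sqrt{n\nu\Lambda}+n(\nu^*-\nu)+\Lambda/4$. By \eqref{eq:margins}, $f(\bx^*)\le\omega+2\omega^2\le1/2$.

\medskip\noindent{\bf Step 3: the length of the run.}
Condition on the history and on $\bz$, and write $\alpha_j=\alpha_j(\bz)$. The noiseless length of the run is
\[
\tau_0=\frac n{\max\{1,f(\bz)\}}=\min\Big\{\bar\tau,\ \min_{j:\,\alpha_j>0}\frac{h_j}{\alpha_j}\Big\},
\]
and $\phi(\bz)=\min\{L,\ln(n/\tau_0)\}$. To prove \eqref{eq:bias}, it suffices to show that
\begin{equation}\label{eq:goal}
\Pr\big(|\ln(\tau/\tau_0)|>\beta/2\big)\le\beta/(2L).
\end{equation}

Let $b=\sqrt m\,\|\bz-\bp\|$. Since $\bw_j^\top\bp$ and $\rho_j$ lie in $[0,1]$, we have $\alpha_j\le1+b$. If $b\ge1$, then $\alpha_j/h_j\le b$ for all $j$ and $\bar\tau=1/b\le1$. In this case $\tau=\tau_0=\bar\tau$.

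Now suppose $b<1$. Then $\bar\tau>1$ and $\alpha_j\le2$. Every integer $t\le\lceil\bar\tau\rceil$ satisfies $t\le n$ and $tb\le2$, so Lemma \ref{lem:mixture} gives
\begin{equation}\label{eq:track}
t\,\big|\bw_j^\top(\bz-\hat\by_n(\pi))\big|\le3 .
\end{equation}
Imagine playing $\pi$ for $\lceil\bar\tau\rceil$ rounds without interruption. Let $O_0(t)$ be the reward of the first $t$ of these rounds, and let $O_j(t)$ be their consumption of resource $j$. Put $E_j(t)=\sigma_j(O_j(t)-\rho_jt)$. The actual run stops at the first $t$ with $E_j(t)>h_j$ for some $j$, or at $t=\lceil\bar\tau\rceil$.

Each $O_j(t)$ is a sum of i.i.d.\ $[0,1]$-valued variables, with mean $A=t\,\bw_j^\top\by(\pi)$. By Lemma \ref{lem:bernstein}, except with probability $4dTe^{-\Lambda}\le\beta/(2L)$,
\[
|O_j(t)-A|\le\sqrt{2A\Lambda}+\Lambda\qquad\text{for all $j$ and all }t\le\lceil\bar\tau\rceil .
\]
Assume this event. By \eqref{eq:accurate} and \eqref{eq:track}, $|t\,\bw_j^\top\bz-A|\le\sqrt{A\Lambda}+2\Lambda$. Since $\sqrt{A\Lambda}\le(A+\Lambda)/2$, this implies
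\[
A\le2t\,\bw_j^\top\bz+5\Lambda\le2n\rho_j+2t|\alpha_j|+5\Lambda .
\]
By \eqref{eq:margins}, it follows that $A\Lambda\le4\omega^2(h_j+t|\alpha_j|)^2$. With $\gamma=8\omega=\beta/8$, we obtain
\begin{equation}\label{eq:fluid}
|E_j(t)-t\alpha_j|=|O_j(t)-t\,\bw_j^\top\bz|\le3\sqrt{A\Lambda}+3\Lambda\le\gamma\,(h_j+t|\alpha_j|).
\end{equation}

If $E_j(t)>h_j$, then \eqref{eq:fluid} forces $\alpha_j>0$ and $t>\frac{1-\gamma}{1+\gamma}h_j/\alpha_j$. Together with $\bar\tau\ge\tau_0$, this shows that $\tau\ge\frac{1-\gamma}{1+\gamma}\tau_0$.

For the other direction, if $\tau_0=\bar\tau$ then $\tau\le\tau_0$. Otherwise $\tau_0=h_j/\alpha_j\ge\Gamma/2$ for some $j$. Let $t$ be the least integer exceeding $\frac{1+\gamma}{1-\gamma}\tau_0$. Either $t>\lceil\bar\tau\rceil$, or \eqref{eq:fluid} gives $E_j(t)>h_j$. In both cases $\tau\le t$, so
\[
\frac\tau{\tau_0}\le\frac{1+\gamma}{1-\gamma}+\frac2\Gamma\le1+4\gamma .
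\]
Hence $|\ln(\tau/\tau_0)|\le4\gamma=\beta/2$, which proves \eqref{eq:goal}.
\end{proof}

\section{Appendix for Section \ref{sec:target}}\label{app:target}

\begin{proof}[Proof of Theorem \ref{th:full}]
Let \emph{epoch $n$} be the set of rounds in which the variable $n$ has that value. A complete epoch consists of some rejected calls, followed by either an accepted call or an idle block of $Mn$ rounds. It lasts at least $Mn/64$ rounds.

\medskip\noindent{\bf Step 1: the calls are valid.}
Epoch $1$ is an idle block. If epoch $n\ge2$ starts by round $T$, then at least $Mn/128\ge6mn$ rounds precede it, and
\begin{equation}\label{eq:nmax}
n\le128T/M\le T .
\end{equation}
Every call has $\eps\le1/2000$ and $\nu\ge\bar\nu/2$, so $\eps^2n\min\{\rho,\nu\}\ge\Gamma$. By induction, Assumption \ref{as:core} holds for every call and the slacks stay nonnegative.

At most $T$ calls start by round $T$. By Lemma \ref{lem:accurate} and Theorem \ref{th:core}, with probability at least $1-\delta$, none of them rejects a target $\nu\le\nu^*$. Assume this event. Then $\bar\nu\ge\nu^*$ throughout.

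The regret is at most $\OPT$, so the theorem is trivial if $\OPT<M$. We therefore assume $T\ge\OPT\ge M$. Then the quantity $\Delta=\ln(\bar\nu/\nu^*)$ always lies in $[0,L]$.

\medskip\noindent{\bf Step 2: the loss of one call.}
Define the \emph{loss} of an interval of rounds as its length minus $1/\nu^*$ times its reward. The regret is $\nu^*$ times the total loss. Let
\[
q=\min\{\rho,\nu^*\},\qquad U_n=M\sqrt{2\Gamma n/q}.
\]
Since $\bar\nu\ge\nu^*$, we have $\eps Mn\le U_n$ throughout epoch $n$.

By Theorem \ref{th:core}, a call that has lasted $t\le3Mn$ rounds has earned at least $\nu(t-3\eps Mn)_+$. Its loss is therefore at most
\begin{equation}\label{eq:loss}
3\eps Mn+(1-\nu/\nu^*)(t-3\eps Mn)_+ .
\end{equation}
Also $\nu/\nu^*=(1-\xi)e^\Delta\ge1-\xi+\Delta/2$, where $\Delta$ is taken at the start of the call. There are three cases.
\begin{itemize}
\item A call cut short by the horizon loses at most $3\eps Mn+3\xi Mn\le3003U_n$.
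\item An accepted call has $t-3\eps Mn\ge Mn(\frac1{64}-\frac3{2000})\ge0.014Mn$. It loses at most $3003U_n-0.007Mn\Delta$.
\item A rejected call has $\nu>\nu^*$, so by \eqref{eq:loss} it loses at most $3\eps Mn=0.003Mn\xi$. It lowers $\Delta$ by $-\ln(1-\xi)\ge\xi$.
\end{itemize}

\medskip\noindent{\bf Step 3: paying for rejections.}
Let $\Delta_n$ be the value of $\Delta$ at the end of epoch $n$. Since $\Delta$ stays nonnegative, the rejected calls of epoch $2n$ together lose at most $0.006Mn\Delta_n$. Charge this amount to the last piece of epoch $n$.

If that piece is an accepted call, it has $\Delta=\Delta_n$, so its loss plus the charge is at most $3003U_n$. If it is an idle block, then $\eps>1/2000$, so $Mn\le2000U_n$. Its loss plus the charge is then at most $(2000+12L)U_n$. The same bound covers an idle block cut short by the horizon.

The total loss is thus $O(L\sum_nU_n)$, where the sum is over powers of two satisfying \eqref{eq:nmax}. This sum is geometric, and $\sum_nU_n=O(\sqrt{M\Gamma T/q})$. Finally,
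\[
\regret(T)=O\Big(L\nu^*\sqrt{M\Gamma T/q}\Big)=O\left(L\sqrt{M\Gamma}\;\frac{\OPT}{\sqrt{\min\{B,\OPT\}}}\right),
\]
which is the claimed bound.
\end{proof}

\end{document}
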